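\documentclass[10pt]{amsart}

\usepackage{enumerate,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{main_result}{Theorem \ref{main_result}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Lipschitz constant of a single node with delay line]{The Lipschitz Constant of a Single Nonlinear Node with Delay Line, within a Factor of $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best time-independent $\ell^2$ Lipschitz constant of a single-node delay line reservoir to within a factor of $\sqrt2$. The formula is explicit and holds for every Lipschitz nonlinearity, every length of delay line, every set of weights, and every feedback gain for which the constant is finite. We also determine the constant on finite time intervals within an absolute factor, up to and including the critical gain.
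\end{abstract}

\maketitle

\section{Introduction}

A single nonlinear node with a delay line is one of the standard reservoir structures~\cite{appeltant}. DiMarco~\cite{dimarco} studied how far apart such a reservoir can drive the outputs of two nearby inputs. Suppose that the reservoir has $n=N+1$ nodes, weights $w$, feedback gain $\alpha$, input gain $\beta$, and a nonlinearity $f$ with least Lipschitz constant $L$. Let $\Lambda_M$ be the least $\ell^2$ Lipschitz constant of the input $\mapsto$ output map on $M$ time steps, and let $\Lambda=\sup_M\Lambda_M$. The main theorem of \cite{dimarco} states that
\begin{equation}\label{old}
\Lambda_M^2\leq |w|^2M(L\beta)^2(N+1)\left(1+\frac{2}{1-2\alpha^2L^2}\right)\qquad\text{if }\alpha L<1/\sqrt2 .
\end{equation}

General methods already do better than \eqref{old}. The incremental small gain theorem~\cite{zames} gives
\begin{equation}\label{smallgain}
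\Lambda\leq\frac{\beta L\|W\|_\infty}{1-\alpha L}\qquad\text{if }\alpha L<1,
\end{equation}
where $\|W\|_\infty$ is the maximum modulus of $W(\zeta)=\sum_kw_k\zeta^k$ on the unit circle. Related contraction estimates for reservoirs appear in \cite{jaeger,grigoryeva}, and incremental stability of continuous-time delay reservoirs is treated in \cite{clabaut}. Finer upper bounds come from the incremental circle criterion~\cite{zames} and its semidefinite and graphical forms~\cite{fazlyab,revay,chaffey}. These results do not say how far the bound is from the true constant. Converse theorems such as \cite{megretski,kharitenko} enlarge the class of nonlinearities to operators with memory or to vector-valued maps, and the constant-factor guarantee of \cite{wang} concerns two-layer feedforward networks. We know of no earlier estimate that is accurate within an absolute factor for every single-node reservoir.

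Section \ref{results} provides one. Let $\mu$ and $\nu$ be the infimum and supremum of the difference quotients of $f$, and for $-1\leq s\leq1$ put
\begin{equation}\label{gdef}
\Delta(s)=1-\alpha(\mu+\nu)s+\alpha^2\mu\nu,\qquad
g(s)=\frac{\nu-\mu+\sqrt{(\nu-\mu)^2+4\mu\nu\Delta(s)}}{2\Delta(s)}.
\end{equation}
For example, $g(s)=1/(1-\alpha s)$ when $f=\tanh$. Let $\rho_k=\sum_iw_iw_{i+k}$, and let $\lambda(s)$ be the largest eigenvalue of the symmetric Toeplitz matrix
\begin{equation}\label{Kdef}
K(s)=\big(\rho_{|i-k|}+s\,\rho_{n-|i-k|}\big)_{0\leq i,k\leq N}.
\end{equation}

\begin{main_result}
Let $f$ be Lipschitz and nonconstant, and let $w\neq0$. Then $\Lambda<\infty$ if and only if $\alpha L<1$, and in that case
\[
\Phi\leq\Lambda\leq\sqrt2\,\Phi,\qquad\text{where}\quad\Phi=\beta\max_{-1\leq s\leq1}g(s)\sqrt{\lambda(s)}.
\]
For each $f$, the factor $\sqrt2$ is the least one valid for all $N$, $w$ and $\alpha$.
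\end{main_result}

The main point is the lower bound, which holds for the given $f$ and the given $w$. It shows that no estimate, by any method, can improve on $\sqrt2\,\Phi$ by more than a factor of $\sqrt2$ for any reservoir of this type. It also shows that the circle criterion loses at most $\sqrt2$ here (Remark \ref{circle}).

Section \ref{further} treats finite time intervals and then specializes to monotone and periodic $f$. For $f=\tanh$ we find that \eqref{smallgain} can be too large by an unbounded factor, while every constant-slope linearization can be too small by an unbounded factor.

\section{Preliminaries}

\subsection{Notation and definitions}

Throughout, $\alpha,\beta>0$, $n=N+1\geq1$, and $f:\mathbb R\to\mathbb R$ is Lipschitz and nonconstant. Thus $L=\max\{|\mu|,|\nu|\}>0$. We write $a=\alpha L$ and fix a sign $\varepsilon$ such that $\varepsilon L\in\{\mu,\nu\}$. The weight vector $w=(w_0,\dots,w_N)\in\mathbb R^n$ is nonzero, and $w_k=0$ for all other $k$.

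\begin{definition}\label{resdef}
The \textit{reservoir} driven by an input $u$ has node states $x_0,\dots,x_N$, which vanish at $t=0$ and for $t\geq1$ satisfy
\[
x_0(t)=f(\alpha x_N(t-1)+\beta u(t)),\qquad x_{k+1}(t)=x_k(t-1)\quad(0\leq k<N).
\]
Its \textit{output} is $y_u(t)=\sum_{k=0}^Nw_kx_k(t)$.
\end{definition}

This is the model of \cite[Definition 3.2]{dimarco}. That definition also lists $x_0(1)=f(0)$, which only restricts $u(1)$, and we do not impose it. Put $z_u(t)=x_0(t)$ for $t\geq1$ and $z_u(t)=0$ for $t\leq0$. Then
\begin{equation}\label{zform}
z_u(t)=f(\alpha z_u(t-n)+\beta u(t))\quad(t\geq1),\qquad y_u(t)=\sum_{k=0}^Nw_kz_u(t-k).
\end{equation}

For a time series $h$ we write $\|h\|_M^2=\sum_{t=1}^Mh(t)^2$ and $\|h\|^2=\sum_{t\geq1}h(t)^2$. Single bars denote Euclidean norms of vectors and operator norms of matrices. So $\Lambda_M$ is the least constant such that
\[
\|y_u-y_v\|_M\leq\Lambda_M\|u-v\|_M\qquad\text{for all }u,v\in\mathbb R^M.
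\]
By causality, $\Lambda_M$ is nondecreasing in $M$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline\hline
$\mu,\nu$ & extreme slopes of $f$\\ \hline
$a$ & loop gain $\alpha L$\\ \hline
$\|W\|_\infty$ & maximum of $|W(\zeta)|$ over $|\zeta|=1$\\ \hline
$W_\pm$ & maximum of $|W(\zeta)|$ over $\zeta^n=\pm1$\\ \hline
$\xi_j$ & $j$th block $(\xi((j-1)n+1),\dots,\xi(jn))$ of a time series $\xi$\\ \hline
\end{tabular}
\end{center}

\subsection{The weights}

We use the standard fact that convolution with $w$ has norm $\|W\|_\infty$ on $\ell^2$, and we note that $\|W\|_\infty\leq\sqrt n\,|w|$. Define $n\times n$ matrices, indexed by $0\leq i,k\leq N$, by
\[
T=(w_{i-k}),\qquad U=(w_{n+i-k}),\qquad C_\pm=T\pm U.
\]
In blocks, the relation $\eta(t)=\sum_kw_k\xi(t-k)$ reads
\begin{equation}\label{block}
\eta_j=T\xi_j+U\xi_{j-1}=C_+\frac{\xi_j+\xi_{j-1}}2+C_-\frac{\xi_j-\xi_{j-1}}2 .
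\end{equation}
The matrix $C_+$ is circulant and $C_-$ is skew-circulant. The first part of the next fact is their usual diagonalization.

\begin{fact}\label{weights}
If $|\omega|=1$, then $T+\omega U$ is normal, and its eigenvalues are the numbers $W(\zeta)$ with $\zeta^n=\omega$. In particular $|C_\pm|=W_\pm$. Moreover
\begin{equation}\label{Kform}
K(s)=T^\top T+U^\top U+s(T^\top U+U^\top T)=\tfrac{1+s}2C_+^\top C_++\tfrac{1-s}2C_-^\top C_-,
\end{equation}
so that $\frac{1\pm s}2W_\pm^2\leq\lambda(s)\leq\max\{W_+,W_-\}^2$ for $|s|\leq1$.
\end{fact}
\begin{proof}
If $\zeta^n=\omega$, then $\sum_{k=0}^N(w_{i-k}+\omega w_{n+i-k})\zeta^{-k}=W(\zeta)\zeta^{-i}$. The $n$ eigenvectors $(\zeta^{-k})_k$ obtained in this way are orthogonal. Next,
\[
(T^\top T+U^\top U)_{ik}=\sum_{l=0}^{2n-1}w_{l-i}w_{l-k}=\rho_{|i-k|},\qquad
(T^\top U)_{ik}=\sum_{l=0}^{N}w_{l-i}w_{n+l-k}=\rho_{n+i-k}.
\]
The last quantity vanishes for $i\geq k$. This gives the first equality in \eqref{Kform}, and the second follows by expanding $C_\pm$.
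\end{proof}

\subsection{The slopes}

The function $g$ is the norm of a $2\times2$ matrix.

\begin{fact}\label{slopes}
Suppose $a<1$. Let $D=\operatorname{diag}(\nu,\mu)$, let $R$ be the rotation of $\mathbb R^2$ through an angle $\phi$, and let $s=\cos\phi$. Then $\Delta(s)>0$,
\begin{equation}\label{Bdef}
B(s):=|\mu+\nu-2\alpha\mu\nu e^{i\phi}|=\sqrt{(\nu-\mu)^2+4\mu\nu\Delta(s)},
\end{equation}
and $g(s)=|(I-\alpha DR)^{-1}D|$. In particular $g(s)\leq L/(1-a)=g(\varepsilon)$.
\end{fact}
\begin{proof}
The function $\Delta$ is affine, and $\Delta(\pm1)=(1\mp\alpha\mu)(1\mp\alpha\nu)>0$. Squaring both sides verifies \eqref{Bdef}. Direct multiplication gives $DRD+\mu\nu R^\top=(\mu+\nu)sD$, and therefore
\[
(I-\alpha DR)(D-\alpha\mu\nu R^\top)=\Delta(s)D.
\]
If $\mathbb R^2$ is identified with $\mathbb C$, then $D-\alpha\mu\nu R^\top$ is the map
\[
z\mapsto\left(\tfrac{\mu+\nu}2-\alpha\mu\nu e^{-i\phi}\right)z+\tfrac{\nu-\mu}2\,\bar z .
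\]
Its norm is the sum of the moduli of the two coefficients, which is $(B(s)+\nu-\mu)/2$. This proves the formula for $g$. The last assertion follows from $|D|=L$ and the choice $R=\varepsilon I$.
\end{proof}

\section{Matching bounds on input $\mapsto$ output error}\label{results}

We begin by replacing the reservoir with a family of linear systems. Passing to time-varying linearizations is a standard way to study incremental gain~\cite{fromion}. In the present model every sequence of extreme slopes can be approached, because the input controls the argument of $f$ at every step.

\begin{definition}\label{traj}
A \textit{trajectory} consists of time series $d,h,\xi$ such that $\xi(t)=0$ for $t\leq0$ and
\[
\xi(t)=d(t)\big(\alpha\xi(t-n)+\beta h(t)\big),\qquad\mu\leq d(t)\leq\nu\qquad(t\geq1).
\]
Its \textit{output} is $\eta(t)=\sum_kw_k\xi(t-k)$.
\end{definition}

Solving the recursion gives
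\begin{equation}\label{solved}
\xi(t)=\beta\sum_{0\leq j<t/n}\alpha^j\,d(t)d(t-n)\cdots d(t-jn)\,h(t-jn).
\end{equation}
In particular,
\begin{equation}\label{crude}
\|\xi\|\leq\frac{\beta L}{1-a}\|h\|\qquad\text{if }a<1.
\end{equation}

\begin{fact}\label{linear}
$\Lambda_M$ is the least constant such that $\|\eta\|_M\leq\Lambda_M\|h\|_M$ for all trajectories. Consequently $\Lambda$ is the supremum of $\|\eta\|/\|h\|$ over trajectories with $0<\|h\|<\infty$.
\end{fact}
\begin{proof}
Given $u$ and $v$, put $h=u-v$ and $\xi=z_u-z_v$. By \eqref{zform} these belong to a trajectory with output $y_u-y_v$, in which each $d(t)$ is a difference quotient of $f$. (If the two arguments of $f$ coincide, take $d(t)=\nu$.) So any constant valid for all trajectories is at least $\Lambda_M$.

Conversely, choose any points $p(1),\dots,p(M)$ at which $f$ is differentiable. Put $z(t)=f(p(t))$ for $1\leq t\leq M$, $z(t)=0$ for $t\leq0$, and
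\[
u(t)=\beta^{-1}\big(p(t)-\alpha z(t-n)\big).
\]
Then $z_u=z$, and the argument of $f$ at time $t$ is $p(t)$. By the chain rule and induction on $t$, the derivative of $y_{u+\tau h}$ at $\tau=0$ is the output $\eta$ of the trajectory with input $h$ and slopes $d(t)=f'(p(t))$. Hence $\|\eta\|_M\leq\Lambda_M\|h\|_M$ for these slopes.

Since $f$ is the integral of $f'$, the infimum and supremum of $f'$ are $\mu$ and $\nu$. By continuity the inequality holds for all $d\in\{\mu,\nu\}^M$. By \eqref{solved}, $\eta$ is affine in each $d(t)$ separately. So the maximum of $\|\eta\|_M$ over $d\in[\mu,\nu]^M$ is attained at a vertex, and the inequality holds for all trajectories. The last assertion follows by truncating $h$ and letting $M\to\infty$.
\end{proof}

\begin{corollary}\label{elementary}
Let $\sigma_m$ be the norm of the lower triangular $m\times m$ matrix $A=(a^{i-j})_{i\geq j}$. For every $\alpha>0$,
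\[
\beta L|w|\,\sigma_m\leq\Lambda_{mn}\leq\beta L\|W\|_\infty\,\sigma_m .
\]
\end{corollary}
\begin{proof}
On each residue class modulo $n$, \eqref{solved} expresses $\xi$ through $h$ by a matrix whose entries are bounded in modulus by those of $\beta LA$. This gives the upper bound. For the lower bound take $d\equiv\varepsilon L$, and let $h$ be supported on the times $t\equiv1\pmod n$. Then $\eta(1+k+jn)=w_k\xi(1+jn)$ for $0\leq k\leq N$, so $\|\eta\|_{mn}=|w|\,\|\xi\|_{mn}$. It remains to note that $((\varepsilon a)^{i-j})_{i\geq j}$ is conjugate to $A$ by a diagonal matrix of signs.
\end{proof}

Since $\sigma_m\leq\sum_{j<m}a^j$, Corollary \ref{elementary} contains \eqref{smallgain}. It also contains \eqref{old}, because $\sigma_m^2\leq m/(1-a^2)$ when $a<1$. Its two sides can differ by a factor of $\sqrt n$, and the main theorem closes this gap.

\begin{theorem}\label{main_result}
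Let $f$ be Lipschitz and nonconstant, and let $w\neq0$. Then $\Lambda<\infty$ if and only if $\alpha L<1$, and in that case
\[
\Phi\leq\Lambda\leq\sqrt2\,\Phi,\qquad\text{where}\quad\Phi=\beta\max_{-1\leq s\leq1}g(s)\sqrt{\lambda(s)}.
\]
For each $f$, the factor $\sqrt2$ is the least one valid for all $N$, $w$ and $\alpha$.
\end{theorem}

\begin{remark}
Two classical tools enter the proof. Part (II) starts from the sector inequality behind the circle criterion~\cite{zames}. Part (IV) uses the required supply of Willems~\cite{willems}; see \cite{philippe} for storage functions of switched systems.
\end{remark}

\begin{proof}
We locate the threshold in (I), prove the upper bound in (II) and (III), prove the lower bound in (IV) and (V), and treat the factor $\sqrt2$ in (VI).

\begin{enumerate}[(I)]
\item \textit{The threshold.} If $a\geq1$, testing $A$ on the constant vector gives $\sigma_m\geq(m+1)/2$. So $\Lambda=\infty$ by Corollary \ref{elementary}. If $a<1$, then $\Lambda<\infty$ by the same corollary. From now on $a<1$.

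\item \textit{From input to state.} Take a trajectory with $\|h\|<\infty$ and $\xi\neq0$. By \eqref{crude}, $\|\xi\|<\infty$ and $h\neq0$. Put
\[
\xi'(t)=\xi(t-n),\qquad s=\langle\xi,\xi'\rangle/\|\xi\|^2 .
\]
We have $\|\xi'\|=\|\xi\|$. Also $\xi'\neq\pm\xi$, as one sees at the first time when $\xi(t)\neq0$. Hence $|s|<1$.

Let $p=\alpha\xi'+\beta h$. Since $\xi(t)=d(t)p(t)$ and $(d(t)-\mu)(d(t)-\nu)\leq0$,
\begin{equation}\label{sector}
\langle\xi-\mu p,\ \xi-\nu p\rangle\leq0 .
\end{equation}
Expanding \eqref{sector} gives
\[
\Delta(s)\|\xi\|^2-\beta\big\langle(\mu+\nu)\xi-2\alpha\mu\nu\xi',\,h\big\rangle+\mu\nu\beta^2\|h\|^2\leq0 .
\]
The series $(\mu+\nu)\xi-2\alpha\mu\nu\xi'$ has norm $B(s)\|\xi\|$. By the Schwarz inequality, the ratio $X=\|\xi\|/(\beta\|h\|)$ satisfies
\[
\Delta(s)X^2-B(s)X+\mu\nu\leq0 .
\]
By \eqref{Bdef} the discriminant is $(\nu-\mu)^2$, so the larger root is $g(s)$. Therefore
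\begin{equation}\label{state}
\|\xi\|\leq\beta g(s)\|h\| .
\end{equation}

\item \textit{From state to output.} With the same $s$, put $\theta_\pm=(1\pm s)/2>0$ and $\xi^\pm=(\xi\pm\xi')/2$. Then
\begin{equation}\label{pm}
\|\xi^\pm\|^2=\theta_\pm\|\xi\|^2 .
\end{equation}
Let $G$ be the $n\times2n$ matrix $\big(\sqrt{\theta_+}\,C_+\ \ \sqrt{\theta_-}\,C_-\big)$. The matrices $C_\pm$ are normal, so \eqref{Kform} gives
\[
GG^\top=\theta_+C_+C_+^\top+\theta_-C_-C_-^\top=K(s).
\]
Thus $|G|^2=\lambda(s)$, and \eqref{block} yields
\[
|\eta_j|^2\leq\lambda(s)\left(\frac{|\xi_j^+|^2}{\theta_+}+\frac{|\xi^-_j|^2}{\theta_-}\right).
\]
Summing over $j$ and using \eqref{pm} and \eqref{state}, we get
\[
\|\eta\|^2\leq2\lambda(s)\|\xi\|^2\leq2\Phi^2\|h\|^2 .
\]
By Fact \ref{linear}, $\Lambda\leq\sqrt2\,\Phi$.

\item \textit{A scalar storage function.} Fix a unit vector $e\in\mathbb R^n$, and put $Q(\hat c,c)=|\hat c\,Te+c\,Ue|^2$ for real $\hat c,c$. A \textit{path} is a finite real sequence of the form
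\[
c_0=0,\qquad c_j=d_j(\alpha c_{j-1}+\beta b_j)\quad(1\leq j\leq m),
\]
together with its data $d_j\in\{\mu,\nu\}$ and $b_j\in\mathbb R$. We allow $m=0$. The \textit{cost} of the path is
\[
\sum_{j=1}^m\big(\Lambda^2b_j^2-Q(c_j,c_{j-1})\big).
\]
Each path gives a trajectory on $[1,mn]$: use the slope $d_j$ throughout block $j$, and take $h_j=b_je$ and $\xi_j=c_je$. By \eqref{block} we have $|\eta_j|^2=Q(c_j,c_{j-1})$. So every path has nonnegative cost, by Fact \ref{linear}.

Let $V(c)$ be the infimum of the costs of the paths that end at $c$. Since $L>0$, every $c$ is reached in one step, and so $0\leq V(c)<\infty$. The empty path shows that $V(0)=0$. Multiplying all $b_j$ and $c_j$ by a real number multiplies the cost by the square of that number. Hence $V(c)=Pc^2$, where $P=V(1)$. Appending one step to the paths that end at $c$ now gives
\begin{equation}\label{dissip}
Q(\hat c,c)+P(\hat c^{\,2}-c^2)\leq\Lambda^2b^2
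\end{equation}
whenever $b,c\in\mathbb R$, $d\in\{\mu,\nu\}$ and $\hat c=d(\alpha c+\beta b)$.

\item \textit{Eliminating the storage function.} We choose one step with slope $\nu$ and one with slope $\mu$, in such a way that the terms containing $P$ cancel. Let $s=\cos\phi\in[-1,1]$ be arbitrary, and let $D$ and $R$ be as in Fact \ref{slopes}. By that fact there is a unit vector $\mathbf b\in\mathbb R^2$ for which
\[
\hat{\mathbf c}=\beta(I-\alpha DR)^{-1}D\mathbf b
\]
has length $\beta g(s)$. Put $\mathbf c=R\hat{\mathbf c}$. Then
\[
\hat{\mathbf c}=D(\alpha\mathbf c+\beta\mathbf b),\qquad|\mathbf c|=|\hat{\mathbf c}|,\qquad\langle\hat{\mathbf c},\mathbf c\rangle=s|\hat{\mathbf c}|^2 .
\]
By the first identity, \eqref{dissip} applies to each of the two coordinates. Add the two inequalities. The second identity removes $P$, and what remains is
\[
\Lambda^2\geq|\hat{\mathbf c}|^2\big(|Te|^2+|Ue|^2+2s\langle Te,Ue\rangle\big)=\beta^2g(s)^2\,e^\top K(s)e .
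\]
Maximizing over $e$ and $s$ gives $\Lambda\geq\Phi$.

\item \textit{The factor $\sqrt2$.} With $d\equiv\varepsilon L$, every $\xi\in\ell^2$ belongs to a trajectory whose input satisfies $\beta L\|h\|\leq(1+a)\|\xi\|$. So $\Lambda\geq\beta L\|W\|_\infty/(1+a)$. Facts \ref{weights} and \ref{slopes} then give
\[
\frac\Lambda\Phi\geq\frac{1-a}{1+a}\cdot\frac{\|W\|_\infty}{\max\{W_+,W_-\}}.
\]
Since $\alpha$ may be taken small, it is enough to find weights for which the last fraction is close to $\sqrt2$.

Let $\Psi$ be the conformal map of the unit disc onto the square $\{|\operatorname{Re}z|<1,\ |\operatorname{Im}z|<1\}$ with $\Psi(0)=0$ and $\Psi'(0)>0$. By uniqueness its Taylor coefficients are real. Given $\delta>0$, choose $r<1$ and $|\zeta_0|=1$ with $|\Psi(r\zeta_0)|>\sqrt2-\delta$. Let $F$ be a Taylor polynomial of $\Psi(r\zeta)$, of degree so large that $F$ maps the unit circle into the square and $|F(\zeta_0)|>\sqrt2-\delta$. For $n>\deg F$ put
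\[
W(\zeta)=F(\zeta)+\zeta^nF(1/\zeta).
\]
This is a real polynomial, of degree less than $n$ because $F(0)=0$. On the unit circle $W=F+\zeta^n\overline F$. So $W=2\operatorname{Re}F$ where $\zeta^n=1$, and $W=2i\operatorname{Im}F$ where $\zeta^n=-1$. Hence $W_\pm\leq2$. On the other hand, within distance $2\pi/n$ of $\zeta_0$ there is a solution of $\zeta^n=F(\zeta_0)/\overline{F(\zeta_0)}$. At these points $|W|$ tends to $2|F(\zeta_0)|>2(\sqrt2-\delta)$ as $n\to\infty$. \qedhere
\end{enumerate}
\end{proof}

In the limit $\alpha\to0$ the theorem becomes the known sampling inequality $\|W\|_\infty\leq\sqrt2\max_{\zeta^{2n}=1}|W(\zeta)|$; see \cite{dubinin}. In some cases the formula is exact. If $\nu=L$ and $W_+=\|W\|_\infty$, then $s=1$ and \eqref{smallgain} give $\Lambda=\Phi=\beta LW_+/(1-a)$. The condition on $W$ holds, for instance, when the weights all have the same sign.

\begin{remark}\label{circle}
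For $a<1$, let $\Gamma$ be the supremum of $\|\eta\|/\|h\|$ over all $\xi,h\in\ell^2$, with $h\neq0$, that satisfy \eqref{sector}. This is the best bound that follows from the summed sector inequality, that is, the bound of the incremental circle criterion. Parts (II) and (III) use nothing else about $\xi$ and $h$. Hence $\Phi\leq\Lambda\leq\Gamma\leq\sqrt2\,\Phi\leq\sqrt2\,\Lambda$.
\end{remark}

\begin{remark}
Question 3.7 of \cite{dimarco} asks whether $|y_u(t)-y_v(t)|\leq C|u(t)-v(t)|$ for some constant $C$. Formula \eqref{solved} gives, with $u=v=0$ at nonpositive times,
\[
|y_u(t)-y_v(t)|\leq\beta L\sum_{j\geq0}\sum_{k=0}^Na^j|w_k|\,\big|(u-v)(t-k-jn)\big| .
\]
No coefficient with $k+jn<t$ can be lowered. To see this, let $h$ be a unit impulse at time $t-k-jn$ in the proof of Fact \ref{linear}, and let all the slopes tend to $\varepsilon L$. So the answer to that question is negative.
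\end{remark}

The examples in part (VI) show that $\Phi$ can fall short of $\Lambda$ by nearly $\sqrt2$. They do not show that $\Gamma$ can exceed $\Lambda$ by as much.

\begin{question}
What is the supremum of $\Gamma/\Lambda$ over all single-node reservoirs?
\end{question}

\section{Finite time and particular nonlinearities}\label{further}

On an interval of $m$ round trips of the delay line, $\Lambda_M$ can be much smaller than $\Lambda$ if $1-a$ is small compared with $1/m$. Up to an absolute factor, stopping after $m$ round trips has the same effect as multiplying the feedback gain by $1-1/m$. The proof uses exponential weights in one direction and localization in the manner of the IMS formula~\cite{cycon} in the other.

\begin{theorem}\label{finite}
Suppose $\alpha L\leq1$ and $M\geq2n$. Let $m=\lfloor M/n\rfloor$, and let $\Phi_M$ be the value of $\Phi$ when $\alpha$ is replaced by $(1-1/m)\alpha$. Then
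\[
\tfrac1{10}\,\Phi_M\leq\Lambda_M\leq14\,\Phi_M .
\]
\end{theorem}
\begin{proof}
Put $r=1-1/m$, and let $\Lambda'$ be the value of $\Lambda$ for the gain $r\alpha$. By Theorem \ref{main_result}, $\Phi_M\leq\Lambda'\leq\sqrt2\,\Phi_M$. By \eqref{crude}, trajectories for the gain $r\alpha$ satisfy
\begin{equation}\label{mbound}
\|\xi\|\leq m\beta L\|h\| .
\end{equation}
We also have
\begin{equation}\label{Ubound}
\beta L|U|\leq\sqrt2\min\{\Lambda_M,\Lambda'\}.
\end{equation}
Indeed, take a unit vector $e$ and put $d\equiv\varepsilon L$, $h_1=e$ and $h_2=-\varepsilon ae$. Then $\xi_1=\varepsilon\beta Le$ and $\xi_2=0$. So $|\eta_2|=\beta L|Ue|$, while $\|h\|_{2n}^2\leq2$. The same argument applies to the gain $r\alpha$.

\begin{enumerate}[(I)]
\item \textit{Upper bound.} Take a trajectory for the gain $\alpha$ with $h(t)=0$ for $t>M$. Then $\tilde h_j=r^{j-1}h_j$ and $\tilde\xi_j=r^{j-1}\xi_j$, with the same slopes, form a trajectory for the gain $r\alpha$. If $\tilde\eta$ is its output, then \eqref{block} gives
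\[
r^{j-1}\eta_j=\tilde\eta_j-\tfrac1mU\tilde\xi_{j-1}.
\]
The interval $[1,M]$ lies in the first $m+1$ blocks, where $r^{j-1}\geq r^m\geq1/4$. By \eqref{mbound} and \eqref{Ubound},
\[
\|\eta\|_M\leq4\big(\Lambda'+\beta L|U|\big)\|\tilde h\|\leq4(1+\sqrt2)\Lambda'\|h\|_M\leq14\,\Phi_M\|h\|_M .
\]

\item \textit{Lower bound.} Let $\chi(j)$ be proportional to $\sin(\pi j/(m+1))$ for $0\leq j\leq m+1$, normalized by $\sum_j\chi(j)^2=1$. Then
\[
\sum_{j=1}^{m+1}(\chi(j)-\chi(j-1))^2=2-2\cos\frac{\pi}{m+1}\leq\frac{\pi^2}{m^2}.
\]
Take a trajectory for the gain $r\alpha$ with $\|h\|<\infty$, and extend it by $h=0$ and $d=\nu$ at nonpositive times. For $k\in\mathbb Z$ and $1\leq j\leq m$ put
\[
\xi^k_j=\chi(j)\xi_{j+k},\qquad h^k_j=\chi(j)h_{j+k}+\frac\alpha\beta\big(r\chi(j)-\chi(j-1)\big)\xi_{j+k-1}.
\]
With $\xi_0^k=0$ we have $\alpha\xi^k_{j-1}+\beta h^k_j=\chi(j)(r\alpha\xi_{j+k-1}+\beta h_{j+k})$. So, for each $k$, these form a trajectory on $[1,mn]$ for the gain $\alpha$, whose slopes in block $j$ are the original slopes in block $j+k$. Its output is
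\[
\eta_j^k=\chi(j)\eta_{j+k}-\big(\chi(j)-\chi(j-1)\big)U\xi_{j+k-1}.
\]
Fact \ref{linear} gives $\sum_{k,j}|\eta^k_j|^2\leq\Lambda_M^2\sum_{k,j}|h^k_j|^2$. The triangle inequality for these double sums yields
\[
\|\eta\|-\frac\pi m|U|\,\|\xi\|\leq\Lambda_M\left(\|h\|+\frac\alpha\beta\cdot\frac{\pi+1}m\,\|\xi\|\right).
\]
By \eqref{mbound}, \eqref{Ubound} and $a\leq1$, we get $\|\eta\|\leq(\sqrt2\,\pi+\pi+2)\Lambda_M\|h\|$. Hence $\Phi_M\leq\Lambda'\leq10\Lambda_M$. \qedhere
\end{enumerate}
\end{proof}

For $a>1$ we have $a^{m-1}\leq\sigma_m\leq a^m/(a-1)$. So Corollary \ref{elementary} shows that $\Lambda_M$ grows like $a^{M/n}$. In that range we determine $\Lambda_{mn}$ only within a factor of $\sqrt n$.

\subsection{Monotonicity and periodicity of $f$}

The functions $\tanh x$ and $\max\{x,0\}$, as well as the logistic function, have $\mu=0$. For such $f$ the constant can be read off, within a factor of $2$, from one discrete Fourier transform of $w$ of length $2n$.

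\begin{corollary}\label{monotone}
If $\mu=0$ and $1/3\leq a<1$, then
\[
\max\left\{\frac{W_+}{1-a},\ \frac{W_-}{\sqrt{8a(1-a)}}\right\}\leq\frac{\Lambda}{\beta L}\leq\frac{W_+}{1-a}+\frac{W_-}{\sqrt{8a(1-a)}}.
\]
In particular, $(1-a)\Lambda\to\beta LW_+$ as $a\uparrow1$.
\end{corollary}
\begin{proof}
Put $\gamma_\pm=\max_sg(s)\sqrt{(1\pm s)/2}$. Theorem \ref{main_result} and Fact \ref{weights} give $\Lambda\geq\beta\gamma_\pm W_\pm$. By \eqref{block}, \eqref{pm} and \eqref{state},
\[
\|\eta\|\leq W_+\|\xi^+\|+W_-\|\xi^-\|\leq\beta(\gamma_+W_++\gamma_-W_-)\|h\| .
\]
Here $g(s)=L/(1-as)$, so $\gamma_+=L/(1-a)$. With $\theta=(1-s)/2$ we have
\[
g(s)\sqrt\theta=\frac{L\sqrt\theta}{1-a+2a\theta}\leq\frac L{\sqrt{8a(1-a)}}.
\]
Equality holds at $\theta=(1-a)/(2a)$, which lies in $[0,1]$ because $a\geq1/3$.
\end{proof}

\begin{remark}
The term of order $(1-a)^{-1/2}$ comes from switching between slopes, and it can dominate. Take $f=\tanh$, $\beta=1$, $\alpha=1-1/\log n$ with $n$ large, and
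\[
w_0=0,\qquad w_k=\frac1k-\frac1{n-k}\quad(1\leq k\leq N).
\]
On the unit circle $W=F-\zeta^n\overline F$, where $F(\zeta)=\sum_{k=1}^N\zeta^k/k$. The partial sums of $\sum_k\sin(k\theta)/k$ are uniformly bounded, so $W_+=O(1)$. Evaluating at $\zeta=e^{i\pi/n}$ gives the first inequality in
\[
2(\log n-\pi)\leq W_-\leq\|W\|_\infty\leq2(1+\log n).
\]
By Corollary \ref{monotone}, $\Lambda$ has order $(\log n)^{3/2}$. The bound \eqref{smallgain} has order $(\log n)^2$.

The linearization with a constant slope $d\in[0,1]$ has gain $\max_{|\zeta|=1}d\,|W(\zeta)|/|1-\alpha d\omega|$, where $\omega=\zeta^n$. Since $T+\omega U=\frac{1+\omega}2C_++\frac{1-\omega}2C_-$, Fact \ref{weights} gives $|W(\zeta)|\leq W_++\frac12|1-\omega|W_-$. Also $|1-\alpha d\omega|\geq\max\{1-\alpha,\frac12|1-\omega|\}$. So each of these gains is at most $W_+/(1-\alpha)+W_-=O(\log n)$.
\end{remark}

For $f=\sin$ or $f=\sin^2$ the extreme slopes are $\pm L$. The input can then change the sign of an increment at no cost, and \eqref{smallgain} is nearly exact for every choice of weights.

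\begin{fact}\label{periodic}
If $\mu=-\nu$ and $a<1$, then
\[
\frac{2\sqrt2}{\pi}\cdot\frac{\beta L\|W\|_\infty}{1-a}\leq\Lambda\leq\frac{\beta L\|W\|_\infty}{1-a}.
\]
\end{fact}
\begin{proof}
The upper bound is \eqref{smallgain}. Choose $\theta$ with $|W(e^{i\theta})|=\|W\|_\infty$. For a phase $\psi$ and $t\geq1$, put $\xi(t)=\operatorname{sgn}\cos(\theta t+\psi)$, with $\operatorname{sgn}0=1$. This belongs to the trajectory given by
\[
\begin{aligned}
d(t)&=L,&\beta Lh(t)&=\xi(t)&&(t\leq n),\\
d(t)&=L\xi(t)\xi(t-n),\quad&\beta Lh(t)&=(1-a)\xi(t-n)\quad&&(t>n).
\end{aligned}
\]
Thus $(\beta L)^2\|h\|_M^2\leq n+(1-a)^2M$ for every $\psi$.

For $t\geq n$, the Fourier coefficients of $\psi\mapsto\eta(t)$ at the frequencies $\pm1$ have modulus $\frac2\pi\|W\|_\infty$. By Bessel's inequality, the mean of $\eta(t)^2$ over $\psi$ is at least $\frac8{\pi^2}\|W\|_\infty^2$. So for each $M>n$ some phase gives $\|\eta\|_M^2\geq\frac8{\pi^2}(M-n)\|W\|_\infty^2$. Apply Fact \ref{linear} and let $M\to\infty$.
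\end{proof}

For fixed weights and $a$ close to $1$, the sensitivity of a $\tanh$ reservoir is therefore governed by the values of $W$ at the $n$th roots of unity. The sensitivity of a sine reservoir is governed by the values of $W$ on the whole circle.

\begin{thebibliography}{99}

\bibitem{appeltant} L. Appeltant et al., \textit{Information processing using a single dynamical node as complex system}, Nature Communications \textbf{2} (2011), 468.

\bibitem{chaffey} T. Chaffey, F. Forni, and R. Sepulchre, \textit{Graphical nonlinear system analysis}, arXiv:2107.11272.

\bibitem{clabaut} A.-T. Clabaut, J. Auriol, I. Boussaada, and G. Mazanti, \textit{A mathematical framework for time-delay reservoir computing analysis}, arXiv:2603.18706.

\bibitem{cycon} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \textit{Schr\"odinger Operators}, Springer, 1987.

\bibitem{dimarco} C. A. DiMarco, \textit{Reservoir computing dynamics for single nonlinear node with delay line structure}, arXiv:1510.03800.

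\bibitem{dubinin} V. N. Dubinin, \textit{Lower bound for the discrete norm of a polynomial on the circle}, Math. Notes \textbf{90} (2011), 284--287.

\bibitem{fazlyab} M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, \textit{Efficient and accurate estimation of Lipschitz constants for deep neural networks}, arXiv:1906.04893.

\bibitem{fromion} V. Fromion, S. Monaco, and D. Normand-Cyrot, \textit{The weighted incremental norm approach: from linear to nonlinear $H_\infty$ control}, Automatica \textbf{37} (2001), 1585--1592.

\bibitem{grigoryeva} L. Grigoryeva and J.-P. Ortega, \textit{Differentiable reservoir computing}, arXiv:1902.06094.

\bibitem{jaeger} H. Jaeger, \textit{The ``echo state'' approach to analysing and training recurrent neural networks}, GMD Report 148, 2001.

\bibitem{kharitenko} A. Kharitenko and C. W. Scherer, \textit{On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities}, arXiv:2210.14992.

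\bibitem{megretski} A. Megretski and S. Treil, \textit{Power distribution inequalities in optimization and robustness of uncertain systems}, J. Math. Systems Estim. Control \textbf{3} (1993), 301--319.

\bibitem{philippe} M. Philippe, R. Essick, G. Dullerud, and R. Jungers, \textit{Extremal storage functions and minimal realizations of discrete-time linear switching systems}, arXiv:1609.05779.

\bibitem{revay} M. Revay, R. Wang, and I. R. Manchester, \textit{A convex parameterization of robust recurrent neural networks}, arXiv:2004.05290.

\bibitem{wang} Z. Wang, G. Prakriya, and S. Jha, \textit{A quantitative geometric approach to neural-network smoothness}, arXiv:2203.01212.

\bibitem{willems} J. C. Willems, \textit{Dissipative dynamical systems, Part I: General theory}, Arch. Rational Mech. Anal. \textbf{45} (1972), 321--351.

\bibitem{zames} G. Zames, \textit{On the input-output stability of time-varying nonlinear feedback systems, Parts I and II}, IEEE Trans. Automat. Control \textbf{11} (1966), 228--238 and 465--476.

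\end{thebibliography}

\end{document}
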